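# A Short Exit-Time Proof of Sharp Risk Bounds for Early-Stopped Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegel, Kur and Rebeschini (2025) bounded the in-sample risk of early-stopped mirror descent in terms of the local Gaussian width, for arbitrary convex bodies and design matrices. We give a short proof of their theorem whose only external ingredient is Gaussian concentration. We follow the path until it leaves a dilate of the convex body. For every noise vector, its average risk up to that time is at most the amount by which least squares on the dilate overfits, plus an optimization error. The argument also removes a step-size condition and an exceptional event from the theorem, and extends its bound in expectation to discrete time.

## 1 Introduction

An estimator can be regularized by constraining it, or by halting the algorithm that computes it. Wegel, Kur and Rebeschini (2025), henceforth WKR, showed that in Gaussian linear regression a sharp risk bound for constrained least squares also holds for early-stopped mirror descent. This note gives a simpler proof of that result.

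We observe a fixed matrix $\mathbf X\in\mathbb R^{n\times d}$ and responses
$$y=\mathbf X\alpha^\star+\xi,\qquad \xi\sim\mathcal N(0,\mathbf I_n),\qquad \alpha^\star\in K_\tau:=\tau K.$$
Here $\tau>0$, and $K\subset\mathbb R^d$ is compact and convex with the origin in its interior. The empirical and in-sample risks are
$$\widehat{\mathcal R}(\alpha)=\tfrac1n\|\mathbf X\alpha-y\|_2^2,\qquad \mathcal R(\alpha)=\tfrac1n\|\mathbf X(\alpha-\alpha^\star)\|_2^2 .$$

**Notation.** A differentiable convex function $h$ has Bregman divergence $D_h(z,\alpha)=h(z)-h(\alpha)-\langle\nabla h(\alpha),z-\alpha\rangle\ge0$. With respect to a norm, $h$ is $\rho$-strongly convex if $D_h(z,\alpha)\ge\frac\rho2\|z-\alpha\|^2$ for all $z,\alpha$, and $\beta$-smooth if $D_h(z,\alpha)\le\frac\beta2\|z-\alpha\|^2$ for all $z,\alpha$. We write $\varphi_K(\alpha)=\inf\{s>0:\alpha\in sK\}$ for the Minkowski functional and $B_2^n$ for the Euclidean unit ball.

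### 1.1 Local Gaussian Width and Least Squares

Let $w(S)=\mathbb E\sup_{u\in S}\langle\xi,u\rangle$ be the Gaussian width of $S\subset\mathbb R^n$.

**Definition 1.** The *stationary radius* of a compact convex set $S$ at $\theta\in S$ is
$$r_0(\theta,S)=\inf\big\{r>0:\ w\big((S-\theta)\cap rB_2^n\big)\le r^2/2\big\}.$$

This radius controls the risk of least squares over $S$ (Chatterjee, 2014; Bellec, 2018). Like the width, it can only increase when $S$ is enlarged.

### 1.2 Overview of Contributions

**Definition 2.** *Mirror descent* with potential $\psi:\mathbb R^d\to\mathbb R$ starts from $\alpha_0=0$. In *continuous time*, $\psi$ has a positive definite Hessian everywhere, and $(\alpha_t)_{t\ge0}$ solves
$$\tfrac{d}{dt}\alpha_t=-\big(\nabla^2\psi(\alpha_t)\big)^{-1}\nabla\widehat{\mathcal R}(\alpha_t).$$
In *discrete time*, $\psi$ is differentiable and strictly convex with surjective gradient, and for a step size $\eta>0$,
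$$\nabla\psi(\alpha_{t+1})=\nabla\psi(\alpha_t)-\eta\nabla\widehat{\mathcal R}(\alpha_t).$$
To state results for both at once, we put $\eta=1$ in continuous time.

Our contributions are the following.

- We prove a deterministic comparison between mirror descent and least squares (Lemma 1). It replaces both the imported stopping-time theorems and the $\chi^2$ estimate in the original proof.
- We deduce the main theorem of WKR in a stronger form (Theorem 1).
- The same proof shows that a computable average of the iterates obeys the same bounds (Corollary 1).

## 2 Related Work

**Constrained least squares.** Our Lemma 2 is a variant of known bounds. It uses the rescaling and concentration argument of Bellec (2018, Theorem 2.3), as do WKR, but needs no case distinction. The quantity it bounds is a Gaussian version of the offset complexity of Liang, Rakhlin and Sridharan (2015). Pathak and Zhivotovskiy (2026) study the relation between its mean and the local width.

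**Mirror descent.** The algorithm is due to Nemirovski and Yudin (1983). Telescoping Bregman divergences by the three-point identity is classical (Chen and Teboulle, 1993; Beck and Teboulle, 2003). Using smoothness only through $\eta D_{\widehat{\mathcal R}}\le D_\psi$ follows Bauschke, Bolte and Teboulle (2017). Telgarsky (2022) analyzes unconstrained mirror descent through projected iterates, showing that with high probability the projection is never active. We also use a projection as a proof device, but we allow the path to exit and derive the risk bound from the exit itself.

**Risk bounds for early stopping.** The closest work is WKR, whose proof is the only earlier one known to us. It builds on Kanade, Rebeschini and Vaškevičius (2023), who saw that keeping the quadratic remainder of the loss in the Bregman analysis gives localized bounds. We use their observation in (5) below, and the estimate in (4) is taken from WKR. Both are proved here. Paik, Zhou, Telgarsky and Tibshirani (2025) derive last-iterate inequalities and apply them to gradient descent and exponentiated gradient descent in generalized linear models. Schölpple, Liu and Steinwart (2026) obtain random-design rates by controlling the norms of the iterates.

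## 3 Main Results

The conditions on the potential are those of WKR.

**Assumption A.** The potential $\psi:\mathbb R^d\to[0,\infty)$ is as in Definition 2, and:

- **(I)** $\nabla\psi(0)=0$.
- **(II)** $\sqrt\psi$ is convex.
- **(III)** In discrete time, $\psi$ is $\rho$-strongly convex for some norm.
- **(IV)** For some $c_l,c_u>0$, we have $\varphi_K\le c_l\sqrt\psi$ on $\mathbb R^d$ and $\sqrt\psi\le c_u\tau$ on $K_\tau$.

Put $c_a=c_lc_u$ and $L=K_{2c_a\tau}$. By (IV), $\varphi_K(\alpha^\star)\le c_a\tau$, so $\alpha^\star\in L$.

### 3.1 The Local Gaussian Width Bound

**Theorem 1.** *Run mirror descent with a potential satisfying Assumption A. In discrete time, suppose that $\widehat{\mathcal R}$ is $\beta$-smooth for the norm in (III) and that $\eta\le\rho/\beta$. Let $\varepsilon>0$ and $T\ge c_u^2\tau^2/(\eta\varepsilon)$, with $T$ an integer in discrete time. Write $r_0=r_0(\mathbf X\alpha^\star,\mathbf XK_{2c_a\tau})$. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
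$$\min_{0\le t\le T}\mathcal R(\alpha_t)\le\frac{3r_0^2}{2n}+\frac{4\log(1/\delta)}{n}+\varepsilon. \tag{1}$$
*Also, in both continuous and discrete time,*
$$\mathbb E\Big[\min_{0\le t\le T}\mathcal R(\alpha_t)\Big]\le\frac{3r_0^2}{2n}+\frac4n+\varepsilon. \tag{2}$$

**Remark 1.** This contains Theorem 1 of WKR.

- Their horizons, $c_u^2\tau^2/\varepsilon$ in continuous time and $\lceil2c_u^2\tau^2/(\eta\varepsilon)\rceil$ in discrete time, are admissible above.
- Their bounds have the term $2r_0^2(\mathbf X\alpha^\star,\mathbf XK_{3c_a\tau})$, which is at least our $\frac32r_0^2$.
- They also assume $\eta\le D_\psi(\alpha^\star,0)/2$ in discrete time, allow failure probability $\delta+e^{-0.1n}$, and bound the expectation only in continuous time.

### 3.2 A Consequence

Define the exit time, capped at $T$, by
$$\sigma=\min\big\{T,\ \inf\{t\ge0:\varphi_K(\alpha_t)\ge2c_a\tau\}\big\}.$$
It is positive because the path starts in the interior of $L$. Let $\operatorname{avg}_{t<\sigma}$ stand for $\frac1\sigma\int_0^\sigma dt$ in continuous time and for $\frac1\sigma\sum_{t=0}^{\sigma-1}$ in discrete time.

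**Corollary 1.** *In the setting of Theorem 1, let $\bar\alpha=\operatorname{avg}_{t<\sigma}\alpha_t$. Then (1) and (2) also hold with $\mathcal R(\bar\alpha)$ in place of the minimum.*

Selecting the best iterate requires knowledge of $\alpha^\star$. Computing $\bar\alpha$ requires only the path, $L$ and $T$.

### 3.3 Proof Outline of Theorem 1

The noise enters through a single number, the amount by which least squares on $L$ overfits:
$$\Delta=\widehat{\mathcal R}(\alpha^\star)-\min_{\alpha\in L}\widehat{\mathcal R}(\alpha).$$
The first lemma below involves no probability, and the second does not involve the algorithm.

**Lemma 1.** *In the setting of Theorem 1, for every $\xi\in\mathbb R^n$,*
$$\operatorname{avg}_{t<\sigma}\mathcal R(\alpha_t)\le\Delta+\varepsilon.$$

**Lemma 2.** *For every $x>0$, we have $\mathbb P\big(n\Delta>\frac32r_0^2+4x\big)\le e^{-x}$.*

The idea of Lemma 1 is as follows. Inside $L$, the divergence $D_\psi(\alpha^\star,\alpha_t)$ decreases at rate at least $\eta(\mathcal R(\alpha_t)-\Delta)$. On $\partial L$ it is at least its initial value. So if the path exits, its average risk was at most $\Delta$. If it does not exit, the total decrease is at most $c_u^2\tau^2$, spread over time $T$.

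By comparison, WKR stop at a time when the offset condition $\widehat{\mathcal R}(\alpha_t)-\widehat{\mathcal R}(\alpha^\star)+\mathcal R(\alpha_t)\le\varepsilon$ holds. They need two theorems of Kanade et al. (2023) to show that such a time exists and to confine the iterate to a Bregman ball. In discrete time, the radius of that ball contains the random term $\eta\|\xi\|_2^2/n$. Controlling this term takes a $\chi^2$ tail bound, a union bound and the extra step-size condition. With the exit time, existence and confinement hold by definition, and none of these steps is needed. The full proof is in Appendix A.

## 4 Discussion

Lemma 1 holds for arbitrary noise, so any bound on $\Delta$ under another noise distribution transfers directly to mirror descent. Like the original theorem, our result concerns in-sample risk under squared loss. It does not replace the wider framework of Kanade et al. (2023), which also covers other losses and random design. Finally, it controls the best iterate and the averaged iterate, and makes no claim about the last iterate $\alpha_\sigma$.

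## References

- H. Bauschke, J. Bolte and M. Teboulle (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42.
- A. Beck and M. Teboulle (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.* 31.
- P. C. Bellec (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- S. Chatterjee (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.
- G. Chen and M. Teboulle (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3.
- V. Kanade, P. Rebeschini and T. Vaškevičius (2023). The statistical complexity of early-stopped mirror descent. *Inf. Inference* 12.
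- T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT.*
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
- R. Pathak and N. Zhivotovskiy (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.
- M. Schölpple, F. Liu and I. Steinwart (2026). Self-regularized learning methods. arXiv:2603.17160.
- M. Telgarsky (2022). Stochastic linear optimization never overfits with quadratically-bounded losses on general data. arXiv:2202.06915.
- T. Wegel, G. Kur and P. Rebeschini (2025). Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.

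## A Proofs

### A.1 Proof of Lemma 1

Write $D(\alpha)=D_\psi(\alpha^\star,\alpha)$, $f=\sqrt\psi$ and $b=c_u\tau$, so that $f(\alpha^\star)\le b$. We claim that there is a point $z$, lying on $\partial L$ if $\sigma<T$, such that
$$\eta\sigma\big(\operatorname{avg}_{t<\sigma}\mathcal R(\alpha_t)-\Delta\big)\le D(0)-D(z). \tag{3}$$

**The claim implies the lemma.** By (I), $D(0)=\psi(\alpha^\star)-\psi(0)\le b^2$. If $\sigma=T$, the right side of (3) is therefore at most $b^2\le\eta\sigma\varepsilon$.

If $\sigma<T$, then $f(z)\ge\varphi_K(z)/c_l=2b>0$. So $f$ is differentiable at $z$, and its convexity gives
$$D(z)=f(\alpha^\star)^2-f(z)^2-2f(z)\langle\nabla f(z),\alpha^\star-z\rangle\ge\big(f(z)-f(\alpha^\star)\big)^2\ge b^2. \tag{4}$$
The right side of (3) is then at most $0$. In both cases the lemma follows.

**Proof of the claim.** Since $\widehat{\mathcal R}$ is quadratic, $\mathcal R(\alpha)=D_{\widehat{\mathcal R}}(\alpha^\star,\alpha)$. Hence, for all $\alpha\in\mathbb R^d$ and $v\in L$,
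$$\mathcal R(\alpha)-\Delta\le\mathcal R(\alpha)+\widehat{\mathcal R}(v)-\widehat{\mathcal R}(\alpha^\star)=\langle\nabla\widehat{\mathcal R}(\alpha),v-\alpha^\star\rangle+D_{\widehat{\mathcal R}}(v,\alpha). \tag{5}$$

*Continuous time.* For $t\le\sigma$ we have $\alpha_t\in L$. Taking $\alpha=v=\alpha_t$ in (5) and using the differential equation gives
$$\mathcal R(\alpha_t)-\Delta\le\langle\nabla\widehat{\mathcal R}(\alpha_t),\alpha_t-\alpha^\star\rangle=-\tfrac d{dt}D(\alpha_t).$$
Integrating over $[0,\sigma]$ gives (3) with $z=\alpha_\sigma$, which by continuity lies on $\partial L$ if $\sigma<T$.

*Discrete time.* The last step may jump over $\partial L$, so we project it back. Let $z_t$ minimize $D_\psi(\cdot,\alpha_t)$ over the compact set $L$. If $\alpha_t\in L$, then $z_t=\alpha_t$. Otherwise $z_t\in\partial L$, because $\alpha_t$ is the only critical point of this strictly convex function. As $\alpha^\star\in L$, first-order optimality gives
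$$\langle\nabla\psi(z_{t+1})-\nabla\psi(\alpha_{t+1}),\,z_{t+1}-\alpha^\star\rangle\le0. \tag{6}$$
The condition $\eta\le\rho/\beta$ gives $\eta D_{\widehat{\mathcal R}}\le D_\psi$. Combining this with the update rule and (5), applied to $\alpha=\alpha_t$ and $v=z_{t+1}$, we get
$$\begin{aligned}
\eta\big(\mathcal R(\alpha_t)-\Delta\big)
&\le\langle\nabla\psi(\alpha_t)-\nabla\psi(\alpha_{t+1}),\,z_{t+1}-\alpha^\star\rangle+D_\psi(z_{t+1},\alpha_t)\\
&\le\langle\nabla\psi(\alpha_t)-\nabla\psi(z_{t+1}),\,z_{t+1}-\alpha^\star\rangle+D_\psi(z_{t+1},\alpha_t)\\
&=D(\alpha_t)-D(z_{t+1}).
\end{aligned}$$
The second line uses (6), and the third follows by expanding the divergences. Since $z_t=\alpha_t$ for $t<\sigma$, the sum over $0\le t<\sigma$ telescopes. This gives (3) with $z=z_\sigma$, which lies on $\partial L$ if $\sigma<T$. ∎

### A.2 Proof of Lemma 2

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $G$ is a $1$-Lipschitz function of $\xi\sim\mathcal N(0,\mathbf I_n)$, then $\mathbb P(G>\mathbb EG+\sqrt{2x})\le e^{-x}$ for all $x>0$.

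The set $C=\mathbf X(L-\alpha^\star)$ is compact and convex, contains $0$, and satisfies
$$n\Delta=\max_{u\in C}\big(2\langle\xi,u\rangle-\|u\|_2^2\big).$$
Take any $r>0$ with $w(C\cap rB_2^n)\le r^2/2$. The variable $G=\frac1r\max_{u\in C\cap rB_2^n}\langle\xi,u\rangle$ is nonnegative and $1$-Lipschitz in $\xi$, with mean at most $r/2$. For $u\in C$ and $m=\max\{r,\|u\|_2\}$, the point $ru/m$ lies in $C\cap rB_2^n$, so
$$2\langle\xi,u\rangle\le2mG\le m^2+G^2\le\|u\|_2^2+r^2+G^2.$$
Therefore, with probability at least $1-e^{-x}$,
$$n\Delta\le r^2+G^2\le r^2+\big(r/2+\sqrt{2x}\big)^2\le\tfrac32r^2+4x.$$
Let $r$ decrease to $r_0$ through such values. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Both $\min_{0\le t\le T}\mathcal R(\alpha_t)$ and, by convexity, $\mathcal R(\bar\alpha)$ are at most $\operatorname{avg}_{t<\sigma}\mathcal R(\alpha_t)$. By Lemma 1, this average is at most $\Delta+\varepsilon$. Lemma 2 with $x=\log(1/\delta)$ now gives (1). Integrating its tail bound gives $\mathbb E[n\Delta]\le\frac32r_0^2+4\int_0^\infty e^{-x}\,dx=\frac32r_0^2+4$, and hence (2). ∎
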